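# A COUNTING PROOF OF THE CHARACTERIZATION OF ARCHIMEDEAN COPULAS BY $d$-MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of McNeil and Nešlehová that, for $d\ge2$, an Archimedean generator defines a $d$-dimensional copula exactly when it is $d$-monotone. A random vector attached to the copula is rounded to a grid, and a count of lattice points exhibits the generator as a mixture of the functions $(1-x/r)_+^{d-1}$. Its derivatives are then read off from the mixture. The argument also proves the $\ell_1$-norm symmetric representation of Archimedean copulas, together with Williamson's representation and inversion formula for $d$-monotone generators. The generator is not assumed to be differentiable or everywhere positive, and the copula need not have a density.

**1. Introduction.** An Archimedean copula is built from a single function $\psi$, its generator, by the rule

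$$C_\psi(\mathbf u)=\psi\bigl(\psi^{-1}(u_1)+\cdots+\psi^{-1}(u_d)\bigr),\qquad \mathbf u\in[0,1]^d. \tag{1.1}$$

Which generators are admissible depends on the dimension. For $d=2$ they are the convex ones [13], and those admissible in all dimensions are the completely monotone ones [8]. McNeil and Nešlehová ([10], Theorem 2.2) proved that the exact condition in dimension $d$ is $d$-monotonicity, a criterion also credited to Malov [9]. They went on to identify these copulas with the survival copulas of the $\ell_1$-norm symmetric distributions of Fang and Fang [7] that have no atom at the origin ([10], Theorem 3.1).

Two pieces of analysis underlie their proofs. The first derives differentiability of $\psi$ from inequalities between finite differences, one order at a time, following Widder [14]. The second is the theorem of Williamson [15], which is quoted, and which represents a $d$-monotone generator as

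$$\psi(x)=E\Bigl(1-\frac xR\Bigr)_+^{d-1},\qquad x\ge0, \tag{1.2}$$

for a positive random variable $R$. Rakestraw [11] obtains representations of this type from the Krein–Milman theorem, and Ressel [12] extends Williamson's theorem and the link with $\ell_1$-symmetry to several variables.

This paper replaces both pieces by one count. If $\mathbf U$ has distribution function $C_\psi$, a candidate for $R$ is already at hand, namely the sum of the variables $X_i=\psi^{-1}(U_i)$. When $\mathbf X$ is rounded to a grid, all grid points with the same coordinate sum are equally likely. Counting them and refining the grid gives (1.2) before anything is known about the derivatives of $\psi$. Differentiating (1.2) gives $d$-monotonicity, and the mean value theorem leads back to the copula property.

The count itself is known. Survival functions that depend only on the sum of their arguments are called Schur-constant [3], and conditioning on the sum is a familiar device in de Finetti-type theorems [1, 6]. The closest earlier work is that of Castañer, Claramunt, Lefèvre and Loisel [5]. Their representation of integer-valued Schur-constant vectors, restated as (1.3) in [4], is identity (A.1) below up to a change of notation. The contribution here is to apply that identity to roundings of one fixed vector, where the passage to the limit is pointwise, and to deduce both theorems of [10] from it. I have not seen this derivation elsewhere.

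Section 2 states the counting result and the characterization of generators, which are proved in Appendix A. Section 3 deduces the stochastic representation and the inversion formula. Section 4 compares the argument with other routes.

**2. Archimedean generators in a fixed dimension.** Fix an integer $d\ge2$. Inequalities between vectors are read coordinatewise. We write $\mathbb R^d_+=[0,\infty)^d$, $\|\mathbf x\|_1=\sum_i|x_i|$ and $x_+=\max(x,0)$. A random variable is called *positive* if it lies in $(0,\infty)$ almost surely.

DEFINITION 2.1. A function $C:[0,1]^d\to[0,1]$ is a *copula* if it vanishes when some argument is $0$, equals $u_i$ when all arguments other than $u_i$ are $1$, and gives every box $\prod_i(a_i,b_i]$ in $[0,1]^d$ a nonnegative volume. The *volume* is the sum of the values of $C$ at the vertices, each taken with sign $(-1)^j$, where $j$ is the number of lower endpoints used.

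By the usual correspondence between distribution functions and measures ([2], Section 12), the copulas are the distribution functions of random vectors with standard uniform coordinates.

DEFINITION 2.2. An *Archimedean generator* is a continuous nonincreasing map $\psi:[0,\infty]\to[0,1]$, with $\psi(0)=1$ and $\psi(\infty)=0$, that decreases strictly up to its first zero $x_0\in(0,\infty]$. The inverse of the homeomorphism $\psi:[0,x_0]\to[0,1]$ is denoted by $\psi^{-1}$.

For every generator, $C_\psi$ is continuous and meets the first two requirements of Definition 2.1. Moreover,

$$C_\psi(\psi(x_1),\ldots,\psi(x_d))=\psi(\|\mathbf x\|_1),\qquad \mathbf x\in\mathbb R^d_+. \tag{2.1}$$

Indeed, this is (1.1) if all $x_i<x_0$, and otherwise both sides vanish.

DEFINITION 2.3. A generator $\psi$ is *$d$-monotone* if, on $(0,\infty)$, the functions $(-1)^k\psi^{(k)}$, $k=0,\ldots,d-2$, exist and are nonnegative, and the last of them is nonincreasing and convex.

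We begin with the standard change of scale.

LEMMA 1. *Let $\psi$ be a generator for which $C_\psi$ is a copula, and let $\mathbf U\sim C_\psi$. Then the variables $X_i=\psi^{-1}(U_i)$ are positive, and $P(\mathbf X>\mathbf x)=\psi(\|\mathbf x\|_1)$ for $\mathbf x\in\mathbb R_+^d$.*

PROOF. Almost surely $0<U_i<1$. In that case $0<X_i<\infty$, and $X_i>x_i$ is equivalent to $U_i<\psi(x_i)$. As the $U_i$ have no atoms, $P(\mathbf X>\mathbf x)$ is the left-hand side of (2.1). □

The key step is the next statement, in which no regularity is asked of $f$.

PROPOSITION 2.1. *Let $X_1,\ldots,X_d$ be positive random variables with sum $R$. If $P(\mathbf X>\mathbf x)=f(\|\mathbf x\|_1)$ for some function $f$ and all $\mathbf x\in\mathbb R_+^d$, then*

$$f(x)=E\Bigl(1-\frac xR\Bigr)_+^{d-1},\qquad x\ge0.$$

THEOREM 2.1. *For an Archimedean generator $\psi$ and $d\ge2$, the following are equivalent:*

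(i) *$C_\psi$ is a $d$-dimensional copula.*

(ii) *$\psi$ has the form (1.2) for some positive random variable $R$.*

(iii) *$\psi$ is $d$-monotone.*

Appendix A contains both proofs. The equivalence of (i) and (iii) is Theorem 2.2 of [10]. The equivalence of (ii) and (iii) is Williamson's theorem for generators, Corollary 3.1 of [10].

REMARK 2.1. The proof that (iii) implies (i) uses only that $(-1)^{d-2}\psi^{(d-2)}$ exists and is convex on $(0,\infty)$. For a generator, this condition alone is therefore equivalent to (i)–(iii), which gives Proposition 2.3 of [10]. Imposing (iii) for every $d$ gives Kimberling's criterion [8].

EXAMPLE 2.1. The choice $R=1$ gives $\psi(x)=(1-x)_+^{d-1}$, which has no derivative of order $d-1$ at $x=1$. Thus $d-2$ derivatives are the most that (i) can guarantee.

**3. Archimedean copulas and their radial distributions.** Let $\mathbf S_d$ be uniformly distributed on the simplex $\mathcal S_d=\{\mathbf s\in\mathbb R_+^d:\|\mathbf s\|_1=1\}$.

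DEFINITION 3.1. If $R\ge0$ is independent of $\mathbf S_d$, the law of $R\mathbf S_d$ is called *$\ell_1$-norm symmetric* with *radial part* $R$.

A *survival copula* of a vector $\mathbf X$ is a copula $C$ such that $P(\mathbf X>\mathbf x)=C(P(X_1>x_1),\ldots,P(X_d>x_d))$ for all $\mathbf x$. It is unique when the margins are continuous. If $\mathbf X$ has positive coordinates, its law and its survival copula can both be identified from the values of $P(\mathbf X>\mathbf x)$ on $\mathbb R^d_+$.

We can now recover Theorem 3.1 of [10]. Below, $\psi_+^{(d-1)}$ is the right derivative of $\psi^{(d-2)}$.

THEOREM 3.1. (i) *Let $R$ be positive and independent of $\mathbf S_d$. Then (1.2) defines an Archimedean generator $\psi$, and $C_\psi$ is the survival copula of $R\mathbf S_d$.*

(ii) *Let $\psi$ be a generator for which $C_\psi$ is a $d$-dimensional copula, and let $\mathbf U\sim C_\psi$. Then $\mathbf X=(\psi^{-1}(U_1),\ldots,\psi^{-1}(U_d))$ is $\ell_1$-norm symmetric with survival copula $C_\psi$. The distribution function of its radial part satisfies $F_R(0)=0$ and*

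$$F_R(x)=1-\sum_{k=0}^{d-2}\frac{(-x)^k\psi^{(k)}(x)}{k!}-\frac{(-x)^{d-1}\psi_+^{(d-1)}(x)}{(d-1)!},\qquad x>0. \tag{3.1}$$

PROOF. (i) Clearly $\psi$ is nonincreasing with $\psi(0)=1$. By bounded convergence it is continuous and tends to $0$. If $\psi(x)>0$ and $y>x$, the event $\{R>x\}$ has positive probability, and on it the integrand in (1.2) is strictly smaller at $y$ than at $x$. Hence $\psi$ is a generator, and $C_\psi$ is a copula by Theorem 2.1.

For $\mathbf x\in\mathbb R_+^d$, the set $\{\mathbf s\in\mathcal S_d:\mathbf s>\mathbf x\}$ is empty if $\|\mathbf x\|_1\ge1$. Otherwise it is, up to its relative boundary, the smaller simplex $\mathbf x+(1-\|\mathbf x\|_1)\mathcal S_d$. Thus $P(\mathbf S_d>\mathbf x)=(1-\|\mathbf x\|_1)_+^{d-1}$, and conditioning on $R$ gives

$$P(R\mathbf S_d>\mathbf x)=\psi(\|\mathbf x\|_1). \tag{3.2}$$

Each margin has survival function $\psi$, so (2.1) identifies the survival copula as $C_\psi$.

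(ii) Take $R$ as in Theorem 2.1(ii), independent of $\mathbf S_d$. By Lemma 1 and (3.2), $\mathbf X$ and $R\mathbf S_d$ have the same law, and part (i) gives the survival copula. Finally, multiply the formula (A.2) for the derivatives of $\psi$ by $x^k$ and sum over $k=0,\ldots,d-1$. By the binomial theorem, the result is

$$E\Biggl[\mathbf 1\{R>x\}\sum_{k=0}^{d-1}\binom{d-1}{k}\Bigl(\frac xR\Bigr)^k\Bigl(1-\frac xR\Bigr)^{d-1-k}\Biggr]=P(R>x),$$

which is (3.1). □

The last computation applies to every positive $R$ satisfying (1.2). The law of $R$ is therefore determined by $\psi$.

**4. Comparison with other proofs.** The table sets the main steps of [10] beside their replacements.

| Step | In [10] | Here |
|---|---|---|
| Existence of $R$ | Williamson's theorem, quoted and adapted in Appendix B | $R=\sum_iX_i$, by a count |
| Existence of derivatives | Three theorems of Widder (Lemma 2) and an induction on one-sided derivatives (Proposition A.1) | Differentiation of (1.2) |
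| Nonnegative volumes | An induction from equal to unequal increments, Proposition 2.2 and Sklar's theorem | The mean value theorem, applied to the box itself |
| Inversion formula | A further theorem of Williamson, quoted | The binomial theorem |

The saving comes from proving (ii) of Theorem 2.1 directly from (i). Any proof that goes from (i) to (iii) first has two separate problems to solve.

The first is to produce derivatives from difference inequalities. Widder's induction does this through the regularity theory of convex functions, and it can be written more briefly than in [10]. One could instead use the theorem that a positive Schwartz distribution is a measure, or smooth $\psi$ and prove that $d$-monotonicity survives the limit.

The second is to construct the mixing measure, by repeated integration, by a selection theorem, or from extreme points as in [11].

Neither problem arises here. The mixing variable is given in advance, and the only function whose smoothness has to be examined is $(1-x/r)_+^{d-1}$.

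No novelty is claimed for the remaining steps. The mean value theorem is used for equal increments in the proof of Proposition A.1 of [10], and (1.2) is differentiated in the proof of its Proposition 4.6. Formula (3.2) belongs to the theory begun in [7]. I did not have the full texts of [9] and [12], so the step-by-step comparison is with [10] only.

## APPENDIX A: PROOFS FROM SECTION 2

PROOF OF PROPOSITION 2.1. Both sides equal $1$ at $x=0$, so fix $x>0$. For an integer $n\ge1$, put

$$h=x/n,\qquad K_i=\lceil X_i/h\rceil,\qquad M=K_1+\cdots+K_d.$$

Let $\mathbf k$ be a vector of positive integers with sum $m$. The event $\mathbf K=\mathbf k$ says that $h(k_i-1)<X_i\le hk_i$ for all $i$, so by inclusion–exclusion

$$P(\mathbf K=\mathbf k)=\sum_{j=0}^d(-1)^j\binom dj f\bigl(h(m-d+j)\bigr).$$

This depends on $\mathbf k$ only through $m$. Given $M=m$, the vector $\mathbf K$ is therefore uniform on the $\binom{m-1}{d-1}$ vectors of positive integers with sum $m$.

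Subtracting $n$ from the first coordinate shows that $\binom{m-n-1}{d-1}$ of these vectors have $k_1>n$ if $m-n\ge d$, and that none do otherwise. In both cases their proportion is $\prod_{j=1}^{d-1}\bigl(1-n/(m-j)\bigr)_+$, the last factor being zero in the second case. Since $f(x)=P(X_1>x)=P(K_1>n)$, we obtain

$$f(x)=E\prod_{j=1}^{d-1}\Bigl(1-\frac{x}{h(M-j)}\Bigr)_+. \tag{A.1}$$

Let $n\to\infty$. Because $R\le hM\le R+dh$, each $h(M-j)$ tends to $R$. The product lies in $[0,1]$, so bounded convergence finishes the proof. □

PROOF OF THEOREM 2.1.

*Proof of* (i) ⇒ (ii). Apply Proposition 2.1 to the vector $\mathbf X$ of Lemma 1.

*Proof of* (ii) ⇒ (iii). For $r>0$, the piecewise polynomial $x\mapsto(1-x/r)_+^{d-1}$ has $d-2$ continuous derivatives and a right derivative of order $d-1$. Its derivative of order $k$ vanishes for $x\ge r$ and has modulus at most $(d-1)!\,r^{-k}$ for $0<x<r$. On $x\ge\varepsilon>0$ it is thus bounded by $(d-1)!\,\varepsilon^{-k}$, uniformly in $r$. These bounds dominate the difference quotients, so (1.2) may be differentiated under the expectation:

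$$\frac{(-1)^k\psi^{(k)}(x)}{k!}=\binom{d-1}{k}E\Bigl[R^{-k}\Bigl(1-\frac xR\Bigr)^{d-1-k}\mathbf 1\{R>x\}\Bigr]. \tag{A.2}$$

Here $x>0$ and $0\le k\le d-1$, with $\psi^{(d-1)}$ read as $\psi_+^{(d-1)}$. The right-hand side is nonnegative. For $k=d-2$ the integrand is $R^{2-d}(1-x/R)_+$, which is nonincreasing and convex in $x$, and hence so is its expectation.

*Proof of* (iii) ⇒ (i). As $C_\psi$ is continuous, it suffices to show that a box $\prod_i(a_i,b_i]$ with $0<a_i<b_i<1$ has nonnegative volume $V$. Put

$$x=\sum_{i=1}^d\psi^{-1}(b_i)>0,\qquad h_i=\psi^{-1}(a_i)-\psi^{-1}(b_i)>0,$$

and write $\nabla_hg(t)=g(t)-g(t+h)$. By (1.1),

$$V=\nabla_{h_1}\cdots\nabla_{h_d}\psi(x).$$

For differentiable $g$, the mean value theorem gives $\nabla_hg(t)=-hg'(s)$ for some $s>t$. The operators $\nabla_h$ commute with each other and with differentiation. With $\varphi=(-1)^{d-2}\psi^{(d-2)}$, it follows after $d-2$ applications that, for some $y\ge x$,

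$$V=h_3\cdots h_d\,\bigl[\varphi(y)-\varphi(y+h_1)-\varphi(y+h_2)+\varphi(y+h_1+h_2)\bigr],$$

where the product $h_3\cdots h_d$ is $1$ if $d=2$. The points $y+h_1$ and $y+h_2$ are convex combinations of $y$ and $y+h_1+h_2$ with the weights interchanged. Since $\varphi$ is convex, $V\ge0$. □

## REFERENCES

[1] BARLOW, R. E. and MENDEL, M. B. (1992). De Finetti-type representations for life distributions. *J. Amer. Statist. Assoc.* **87** 1116–1122.

[2] BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

[3] CARAMELLINO, L. and SPIZZICHINO, F. (1994). Dependence and aging properties of lifetimes with Schur-constant survival functions. *Probab. Engrg. Inform. Sci.* **8** 103–111.

[4] CASTAÑER, A. and CLARAMUNT, M. M. (2017). Equilibrium distributions and discrete Schur-constant models. arXiv:1709.09955.

[5] CASTAÑER, A., CLARAMUNT, M. M., LEFÈVRE, C. and LOISEL, S. (2015). Discrete Schur-constant models. *J. Multivariate Anal.* **140** 343–362.

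[6] DIACONIS, P. and FREEDMAN, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* **23** 397–423.

[7] FANG, K.-T. and FANG, B.-Q. (1988). Some families of multivariate symmetric distributions related to exponential distribution. *J. Multivariate Anal.* **24** 109–122.

[8] KIMBERLING, C. H. (1974). A probabilistic interpretation of complete monotonicity. *Aequationes Math.* **10** 152–164.

[9] MALOV, S. V. (2001). On finite-dimensional Archimedean copulas. In *Asymptotic Methods in Probability and Statistics with Applications* 19–35. Birkhäuser, Boston.

[10] MCNEIL, A. J. and NEŠLEHOVÁ, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* **37** 3059–3097.

[11] RAKESTRAW, R. M. (1972). The convex cone of $n$-monotone functions. *Pacific J. Math.* **43**, no. 3.

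[12] RESSEL, P. (2018). A multivariate version of Williamson's theorem, $\ell_1$-symmetric survival functions, and generalized Archimedean copulas. *Depend. Model.* **6** 356–368.

[13] SCHWEIZER, B. and SKLAR, A. (1983). *Probabilistic Metric Spaces*. North-Holland, New York.

[14] WIDDER, D. V. (1941). *The Laplace Transform*. Princeton Univ. Press, Princeton.

[15] WILLIAMSON, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23** 189–207.
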